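\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rank}{\mathbf{rank}}
\newcommand{\lidx}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}

\title{A Short Proof of the Query-Time Lower Bound\\ for Learned Indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned index predicts the rank of a query with a piecewise model and repairs
the prediction by a local search. Croquevielle, Sokolovskii and Heinis showed
that, with $n$ keys and $K$ pieces, this search costs $\Omega(\log(n/K))$ in the
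worst case, and also on average over queries when the pieces are constant.

We give an elementary, self-contained proof. Placing the keys at the quantiles of
a distribution removes all sampling error. Constant pieces are then handled by a
union bound, and polynomial pieces by counting sign changes against a sine wave.
The same count extends the average-case bound to every fixed degree. A short
orthogonality argument covers any finite-dimensional space of models, and closes
a gap in the original treatment by Kolmogorov widths.
\end{abstract}

\section{Introduction}

Point and range queries on an ordered database attribute come down to locating a
value in a sorted array of $n$ keys. A B+tree does so in $O(\log n)$ time on any
data. A learned index~\cite{kraska} tries to be faster by fitting a model to the
keys, typically with $K$ constant or linear pieces, and searching outwards from
the position that the model predicts.

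Croquevielle, Sokolovskii and Heinis~\cite{csh} established a limit on this
approach: the final search alone can take $\Omega(\log(n/K))$ steps. An index with
$O(n^{\beta})$ pieces, for fixed $\beta<1$, therefore has no asymptotic worst-case
advantage over a B+tree. Their proof draws on empirical processes, quantization
theory and Kolmogorov widths. We prove the theorem without any of these tools.

Section~\ref{sec:related} compares the two proofs and Section~\ref{sec:prelim}
fixes the model. Section~\ref{sec:framework} states the theorem and reduces it to
a question about distribution functions. Sections~\ref{sec:constant}
and~\ref{sec:poly} answer that question for each model class, and
Section~\ref{sec:discussion} discusses the scope of the result.

\section{Related Work and Contributions}
\label{sec:related}

Much of the theory of learned indexes concerns upper bounds. The
PGM-index~\cite{pgm} has worst-case guarantees comparable to those of a B+tree.
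For random keys and linear space, Zeighami and Shahabi~\cite{zs23} obtained
$O(\log\log n)$ expected query time, and Croquevielle et al.~\cite{constant}
obtained $O(1)$. On the negative side, Zeighami and Shahabi~\cite{zs24} bounded
from below the number of bits that a model of given accuracy requires. More recent
papers study the entropy left after a prediction~\cite{alpay}, insertions that
force extra linear pieces~\cite{sato}, and the number of linear pieces needed for
random keys~\cite{chen}.

The closest work is~\cite{csh}, which contains the only earlier proof of the
theorem that we know. We cite it by the numbering of its January 2026 arXiv
version. We keep its model, and its plan of comparing the rank function with $nF$
for a cumulative distribution function (CDF) $F$. Its three technical components
are replaced as follows.
\begin{enumerate}[(1)]
\item \emph{Choosing the keys.} In~\cite{csh}, suitable keys are shown to exist by
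the Dvoretzky--Kiefer--Wolfowitz inequality and the exact law of the
Cram\'er--von Mises statistic. We write the keys down. Their rank function is $nF$
rounded to the nearest integer.
\item \emph{Constant pieces.} The average-case bound of~\cite{csh} combines a
quantization theorem, Markov's inequality, the Paley--Zygmund inequality, two
moment estimates and an entropy inequality. We use one union bound.
\item \emph{Richer pieces.} Here~\cite{csh} uses the best $L^1$ approximation of a
parabola for degree one, and widths of Sobolev classes in general. We count zeros
for polynomials and use orthogonality for other linear spaces. The reduction to
widths in~\cite{csh} is not valid as stated (Appendix~\ref{app:widths}); our
argument confirms the conclusion drawn from it.
\end{enumerate}
Most of the saving comes from estimating the \emph{fraction of queries with a large
error}. A lower bound on the mean error does not give a lower bound on the mean of
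its logarithm, whereas a bound on this fraction gives both at once.

The individual devices are known, and our contribution is to show that they
suffice. Quantile keys are the classical minimizers of the Cram\'er--von Mises
statistic. The union bound is the usual volume argument of quantization
theory~\cite{graf}. Counting sign changes goes back to Chebyshev, and we use it as
Telgarsky does for neural networks~\cite[Lemma~3.1]{telgarsky}.
Section~\ref{sec:linear} combines standard bump functions, the extreme-point
argument for the Pietsch--Stesin theorem on widths of the cube
(see~\cite[Chapter~VI]{pinkus}), and the count of uncut blocks from the parabola
construction in~\cite{csh}. The rate $1/K$ for approximating Lipschitz functions
with free knots is itself classical; see~\cite{dhm}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Keys and Queries}

For keys $x_1\le\dots\le x_n$, let $\rank(q)=\#\{i:x_i\le q\}$. Queries follow a
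probability measure $\mu$ with support $\cQ\subseteq\mathbb{R}$. Logarithms are to
base $2$.

The \emph{quantile keys} of a CDF $F$ are
\[
  x_i=\min\{x: F(x)\ge (i-\tfrac12)/n\},\qquad i=1,\dots,n.
\]
They lie in the support of $F$, and they are distinct if $F$ is continuous. Since
$x_i\le q$ exactly when $i\le nF(q)+\frac12$, these keys satisfy
\begin{equation}\label{eq:round}
  \rank(q)=\lfloor nF(q)+\tfrac12\rfloor,
  \qquad\text{so}\qquad
  |\rank(q)-nF(q)|\le\tfrac12\quad\text{for all }q.
\end{equation}

\subsection{Learned Indexes and Their Cost}

The model is that of~\cite{csh}. Let $\cL$ be a class of functions closed under
scalar multiplication, such as the space $P_m$ of polynomials of degree at most
$m$. We write $h\in\lidx_{K,\cL}$ if the line can be split into at most $K$
intervals, on each of which $h$ agrees with a member of $\cL$. There are at most
$K-1$ \emph{breakpoints} between these intervals, and $h$ may jump at them.

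An index chooses $h\in\lidx_{K,\cL}$ with full knowledge of the keys and of $\mu$.
We normalize $h$ so that the predicted rank is $nh(q)$. The prediction error is
then
\[
  \eps(q)=|\rank(q)-nh(q)|.
\]
Finding the right piece and evaluating it are free. The query time $T(q)\ge0$
includes the cost of one of three local searches.
\begin{itemize}
\item \emph{Linear search} moves one position per step, so $T(q)\ge\eps(q)$.
\item \emph{Exponential search} doubles its offset until it passes the answer, so
$T(q)\ge\log\eps(q)$.
\item \emph{Binary search} pays for halving a preset window down to one position.
The window must accommodate the largest error, so
$\sup_{\cQ}T\ge\log\sup_{\cQ}\eps$.
\end{itemize}
The last inequality thus holds for all three searches, and $T(q)\ge\log\eps(q)$
holds for the first two. Put $\Tmax=\sup_{\cQ}T$ and $\Tavg=\E_{q\sim\mu}[T(q)]$.
As in~\cite{csh}, \emph{bounds on $\Tmax$ refer to all three searches, and bounds
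on $\Tavg$ to linear and exponential search}.

\section{General Framework for Lower Bounds}
\label{sec:framework}

We prove the theorem of~\cite{csh} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $n,K\ge1$. In each case below, the bounds hold for every
$h\in\lidx_{K,\cL}$ on the $n$ quantile keys of $F$.
\begin{enumerate}[(a)]
\item Let $\cL=P_0$. Let $F$ and $\mu$ have any densities $f$ and $g$ with overlap
$p=\int\min\{f,g\}>0$. Then
\[
  \Tmax\ge\log\frac{pn}{8K},\qquad \Tavg\ge\frac p2\,\log\frac{pn}{8K}.
\]
\item Let $\cL=P_m$ with $m\ge1$, and put $\kappa=(m+1)K$. There is a CDF $F$ such
that, whenever $\mu$ has density at least $\lambda>0$ on $[0,1]$,
\[
  \Tmax\ge\log\frac{n}{32\pi\kappa},\qquad
  \Tavg\ge\frac\lambda6\,\log\frac{n}{32\pi\kappa}.
\]
\item Let $\cL$ be any linear space of dimension $d\ge1$ whose members are
integrable on $[0,1]$, and put $\kappa=dK$. There is a CDF $F$ such that, for
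$\mu$ as in (b),
\[
  \Tmax\ge\log\frac{n}{256\kappa}.
\]
\end{enumerate}
In (b) and (c), $F$ is supported on $[0,1]$, has density between $\frac12$ and
$\frac32$ there, and does not depend on $n$ or $\mu$.
\end{theorem}

The matched case $d\mu=dF$ is included, with $p=1$ in (a) and $\lambda=\frac12$ in
(b) and (c). An affine change of variable replaces $[0,1]$ by any bounded interval.

\subsection{From Approximation Error to Query Time}

\begin{lemma}\label{lem:transfer}
Take the quantile keys of $F$, let $t>0$, and put $S=\{q:|F(q)-h(q)|\ge t\}$. If $S$
meets $\cQ$, then $\Tmax\ge\log(nt/2)$. If $\mu(S)\ge\alpha>0$, then also
$\Tavg\ge\alpha\log(nt/2)$.
\end{lemma}

\begin{proof}
Both claims are trivial if $nt\le2$. Otherwise \eqref{eq:round} gives
$\eps(q)\ge nt-\frac12\ge nt/2>1$ for every $q\in S$. The first claim follows from
$\Tmax\ge\log\sup_{\cQ}\eps$, and the second by integrating $T\ge\log\eps$
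over $S$.
\end{proof}

It remains to show, for each model class, that $S$ is large when $t$ is of order
$1/K$.

\subsection{Bounds for an Arbitrary Model Class}

Table~1 of~\cite{csh} also expresses query time through the best mean error
\[
  R=R_{K,\cL}(F)=\inf_{h\in\lidx_{K,\cL}}\int|F-h|\,d\mu.
\]
We do not need those bounds for Theorem~\ref{thm:main}, but they take only a few
more lines.

\begin{proposition}\label{prop:mean}
Let $F$ and $\mu$ be arbitrary. On the quantile keys of $F$ we have
$\E_q[\eps]\ge nR-\frac12$, and $\E_q[\eps]\ge nR-\frac14$ if $F$ is continuous and
$d\mu=dF$. For keys $X_1,\dots,X_n$ drawn i.i.d.\ from $F$, independently of $q$,
we have $\E_{X,q}[\eps]\ge nR-\frac12\sqrt n$.
\end{proposition}

\begin{proof}
For any keys, the triangle inequality gives
$\E_q[\eps]\ge nR-\E_q|\rank(q)-nF(q)|$. For quantile keys, $|\rank(q)-nF(q)|$ is
the distance from $nF(q)$ to the nearest integer. This is at most $\frac12$. Its
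mean is $\frac14$ in the continuous matched case, where $F(q)$ is uniform on
$[0,1]$. For i.i.d.\ keys and fixed $q$, the variable $\rank(q)$ is binomial with
mean $nF(q)$ and variance at most $n/4$, so
$\E_X|\rank(q)-nF(q)|\le\frac12\sqrt n$.
\end{proof}

Since $\sup_{\cQ}\eps\ge\E_q[\eps]$, this yields every row of
Table~\ref{tab:bounds} except E1, which is derived in Section~\ref{sec:constant}.

\begin{table}[ht]
\centering\small
\caption{The six bounds of \cite[Table~1]{csh} and their counterparts here.
Matched rows take $F$ continuous, as the Cram\'er--von Mises law used
in~\cite{csh} also requires. A logarithmic bound is void if its argument is not
positive.}
\label{tab:bounds}
\medskip
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|l|l|l|l}
Row & Search & Keys/queries & Setting & In \cite{csh} & Here\\\hline
L1 & linear & avg/avg & any $\mu$ & $nR-\sqrt{\pi n/2}$ & $nR-\frac12\sqrt n$\\
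L2 & linear & worst/avg & matched & $nR-1/\sqrt6$ & $nR-\frac14$\\
E1 & exponential & worst/avg & $\cL=P_0$ & $C_1(\log(nR)-C_2)$
   & $\frac p2(\log(nR)-\log\frac4p)$\\
E2 & exponential & worst/worst & matched & $\log(nR-1/\sqrt6)$
   & $\log(nR-\frac14)$\\
B1 & binary & worst/worst & any $\mu$ & $\log(nR-\sqrt{\pi n/2})$
   & $\log(nR-\frac12)$\\
B2 & binary & worst/worst & matched & $\log(nR-1/\sqrt6)$ & $\log(nR-\frac14)$
\end{tabular}
\end{table}

\section{Lower Bounds for Piecewise Constant Models}
\label{sec:constant}

A piecewise constant model has only $K$ values, while the values of $F$ are spread
evenly over $[0,1]$.

\begin{proposition}\label{prop:constant}
Let $F$ and $\mu$ have densities $f$ and $g$, and put $p=\int\min\{f,g\}$. For every
$h\in\lidx_{K,P_0}$ and $t>0$,
\[
  \mu\{q:|F(q)-h(q)|\ge t\}\ge p-2Kt.
\]
\end{proposition}

\begin{proof}
Call this set $S$. Outside $S$, the number $F(q)$ lies within $t$ of one of the at
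most $K$ values of $h$. Since $F(X)$ is uniform on $[0,1]$ when $X$ has density
$f$, a union bound gives $\int_{S^c}f\le2Kt$. Hence
$\mu(S)\ge\int_S\min\{f,g\}\ge p-\int_{S^c}f\ge p-2Kt$.
\end{proof}

Theorem~\ref{thm:main}(a) follows from Lemma~\ref{lem:transfer} with $t=p/(4K)$ and
$\alpha=p/2$.

\paragraph{The mean error and row E1.}
Integrating Proposition~\ref{prop:constant} over $0<t<p/(2K)$ gives
$R\ge p^2/(4K)$. Conversely, rounding $F$ to the nearest of the $K$ values
$(2k-1)/(2K)$ gives a member of $\lidx_{K,P_0}$, because $F$ is monotone. Its error
is at most $1/(2K)$, and has mean $1/(4K)$ when $f=g$. Therefore
\[
  \frac{p^2}{4K}\le R_{K,P_0}(F)\le\frac1{2K},
  \qquad\text{and}\qquad R_{K,P_0}(F)=\frac1{4K}\ \text{ if }f=g.
\]
Substituting $1/K\ge2R$ in Theorem~\ref{thm:main}(a) gives row E1.

In~\cite[Proposition~2]{csh}, that row assumes $0<c_F\le f,g\le C_F$ on $\cQ$. This
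implies $p\ge c_F/C_F$, so our leading constant is at least $\gamma=c_F/(2C_F)$,
compared with $\gamma^7/54$ there. If the density bounds hold only on a
subinterval, we still have $p>0$.

\section{Lower Bounds for Piecewise Polynomial and Other Models}
\label{sec:poly}

\subsection{An Oscillating CDF}

A single linear piece fits the uniform CDF exactly, so $F$ must now be chosen. We
make it cross the diagonal more often than the model can.

\begin{proposition}\label{prop:sine}
Let $m\ge1$ and $\kappa=(m+1)K$, and define
\[
  F(q)=q+\frac{\sin(4\pi\kappa q)}{8\pi\kappa},\qquad 0\le q\le1.
\]
Then $F$ is a CDF with density in $[\frac12,\frac32]$, and every
$h\in\lidx_{K,P_m}$ satisfies $|F-h|\ge1/(16\pi\kappa)$ on a subset of $[0,1]$ of
length at least $\frac16$.
\end{proposition}

\begin{proof}
We have $F(0)=0$, $F(1)=1$ and $F'(q)=1+\frac12\cos(4\pi\kappa q)$, which proves the
first claim.

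On each piece, $h(q)-q$ is a polynomial of degree at most $m$. Mark its zeros in
that piece, unless it is the zero polynomial, and mark all breakpoints. This makes
at most $mK+K-1<\kappa$ marks. The sine has $2\kappa$ periods in $[0,1]$, so at
least $\kappa$ of them have no mark in their interior.

Inside such a period, either $h(q)\le q$ throughout or $h(q)\ge q$ throughout. In
the first case, $F-h\ge1/(16\pi\kappa)$ on the third of the period where the sine is
at least $\frac12$. In the second, $h-F\ge1/(16\pi\kappa)$ on the third where it is
at most $-\frac12$. A third of half of the periods has total length $\frac16$.
\end{proof}

Theorem~\ref{thm:main}(b) follows from Lemma~\ref{lem:transfer} with
$t=1/(16\pi\kappa)$ and $\alpha=\lambda/6$. We also obtain
$R_{K,P_m}(F)\ge\alpha t=\lambda/(96\pi\kappa)$. This completes the proof for all
piecewise polynomial indexes.

\subsection{Arbitrary Linear Spaces of Models}
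\label{sec:linear}

The members of a general linear space may have many zeros. We therefore replace the
sine by a perturbation whose coefficients are orthogonal to the space.

\begin{proposition}\label{prop:linear}
Let $\cL$ be a linear space of dimension $d\ge1$ whose members are integrable on
$[0,1]$, and put $\kappa=dK$. There is a CDF $F$ on $[0,1]$ with density in
$[\frac12,\frac32]$ such that $\int_0^1|F-h|\ge1/(128\kappa)$ for every
$h\in\lidx_{K,\cL}$.
\end{proposition}

\begin{proof}
Divide $[0,1]$ into $2K$ equal blocks, and each block into $2d$ cells of length
$\ell=1/(4\kappa)$. Let $\tau(q)$ be half the distance from $q$ to the nearest cell
endpoint. Its integral over each cell is $\ell^2/8$.

On a block $B$, consider the functions $w:B\to[-1,1]$ that are constant on each
cell and satisfy $\int_Bwu=0$ for all $u\in\cL$. They form a nonempty polytope, cut
out of $[-1,1]^{2d}$ by $d$ homogeneous linear equations. Let $w$ be a vertex. Then
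$|w|=1$ on at least $d$ cells. Otherwise $|w|<1$ on $d+1$ cells, the equations have
a nonzero solution supported on those cells, and $w$ can be moved along it in both
directions. Replacing $w$ by $-w$ if necessary, assume $\int_Bq\,w(q)\,dq\ge0$.

Make this choice on every block and put $F(q)=q+w(q)\tau(q)$. Since $\tau$ vanishes
at cell endpoints and has slopes $\pm\frac12$, this is a CDF with density in
$[\frac12,\frac32]$. For every block $B$ and every $u\in\cL$,
\[
  \int_B|F-u|\ \ge\ \int_Bw\,(F-u)\ =\ \int_Bq\,w(q)\,dq+\int_Bw^2\tau
  \ \ge\ \frac{d\ell^2}{8}.
\]
At least $K$ blocks have no breakpoint of $h$ in their interior. Summing over them
gives $\int_0^1|F-h|\ge\kappa\ell^2/8=1/(128\kappa)$.
\end{proof}

In particular, $|F(q)-h(q)|\ge1/(128\kappa)$ for some $q\in[0,1]\subseteq\cQ$, and
Lemma~\ref{lem:transfer} gives Theorem~\ref{thm:main}(c). Moreover
$R_{K,\cL}(F)\ge\lambda/(128\kappa)$. This is the $\Omega(1/\kappa)$ bound for
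Lipschitz CDFs asserted in~\cite[Section~6.2]{csh}, including its dependence on the
dimension.

\section{Discussion and Conclusions}
\label{sec:discussion}

Fix the degree or dimension of the models, and the parameter $p$ or $\lambda$. Every
bound in Theorem~\ref{thm:main} is then $\Omega(\log(n/K))$, and so is
$\Omega(\log n)$ when $K=O(n^\beta)$ with $\beta<1$. This is the conclusion
of~\cite{csh}. The logarithmic average-case bound, proved there for constant
pieces, now holds for polynomial pieces on a suitable Lipschitz CDF. The order is
optimal for the local search, since $K$ constant pieces can always confine the
answer to $\lceil(n+1)/K\rceil$ positions.

The scope is the same as in~\cite{csh}: the theorem concerns the three local
searches of Section~\ref{sec:prelim}, and is not a lower bound for arbitrary RAM
algorithms. We have not reproved two side facts that~\cite{csh} takes from the
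literature, namely the exact limit of $KR_{K,P_0}(F)$ when $f\ne g$ and the widths
of smoother Sobolev classes. The theorem needs neither.

\appendix

\section{On the Reduction to Kolmogorov Widths}
\label{app:widths}

Nothing above depends on this appendix. Lemma~6 of~\cite{csh} asserts that, for
every class $\cF\subseteq L^1(\mu)$ and $\kappa=K\dim\cL$,
\[
  \sup_{F\in\cF}R_{K,\cL}(F)\ \ge\ d_\kappa(\cF)
  :=\inf_{\dim H=\kappa}\ \sup_{F\in\cF}\ \inf_{h\in H}\int|F-h|\,d\mu,
\]
where $H$ ranges over linear subspaces. Its proof selects a partition for one $F$
and then holds that partition fixed while taking the supremum over $F$.

The inequality can fail. Let $\mu$ be uniform on $[0,1]$, let $\cL=P_0$ and $K=2$,
and let $\cF$ consist of the CDFs of the point masses at $\frac14$, $\frac12$ and
$\frac34$. Each has two constant pieces, so the left side is $0$. The three
functions are linearly independent in $L^1(\mu)$, and independence survives small
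perturbations. Hence they cannot all be arbitrarily close to a two-dimensional
subspace, and $d_2(\cF)>0$.

Propositions~\ref{prop:sine} and~\ref{prop:linear} avoid this difficulty because
they fix $F$ before the breakpoints are chosen.

\end{document}
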